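\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Stable Localized Patterns of Every Genus\\ in a Planar Neural Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Amari's neural field in the plane, with a step firing rate and a Mexican-hat kernel given by a difference of Gaussians. Suppose that the tension of a straight interface is positive and sufficiently small, and that the resting potential is the one at which such an interface does not move. We prove that one and the same field then has, for every $g\ge0$, a stationary state whose excited region is bounded, connected and has exactly $g$ holes. These states are Lyapunov stable under the nonlinear dynamics, and nearby solutions converge to stationary states of the same topology. Thus the finite meshes conjectured by Doubrovinski and Herrmann exist, and they can be stable. More generally, every finite nesting of excited and quiescent domains with a single outer boundary is realized by a stable state, on an open set of parameters that depends on the nesting.
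\end{abstract}

\section{Introduction}

Neural fields (Amari 1977) treat a layer of neurons as a continuum in which nearby sites excite and more distant sites inhibit each other. Localized stationary states stand for items held in working memory (Camperi and Wang 1998), so the stable ones determine what a field can store.

In the plane the analytical theory rests on rotational symmetry. Circular bumps and rings were constructed by Taylor (1999) and by Werner and Richter (2001). Their spectra were studied by Doubrovinski and Herrmann (2007), Owen \emph{et al.}~(2007) and Coombes \emph{et al.}~(2012), and the last of these papers exhibits linearly stable rings. For smooth firing rates, radial solutions have been obtained by normal form methods (Faye \emph{et al.}~2013). Non-radial clusters of spots have been computed for kernels with oscillating tails (Laing and Troy 2003, Rankin \emph{et al.}~2014).

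Doubrovinski and Herrmann (2007) asked what else a simple Mexican-hat kernel can support. They conjectured that there are finite meshes of higher genus. They also addressed the older question of whether a bounded, connected excited region can lack rotational symmetry, and found examples numerically by trapping the dynamics in a modified equation. In the unmodified equation, the bumps and rings that lost stability in their simulations split up or spread. We know of no earlier proof that meshes exist, or that a non-radial, bounded and connected excited region can be stable for such a kernel.

Here we prove both, for the equation and the family of kernels used in that paper. If the tension of a straight interface is positive and small, and the resting potential balances the excited against the quiescent phase, then a single field has stable states of all genera. The picture behind the result is simple. Bending an interface costs energy, which keeps the holes from closing. Inhibition keeps the holes away from each other and from the rim, and the tension of the rim holds the structure together.

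The role of bending at small tension is known from other models. It accounts for stable droplets in the work of Gomila \emph{et al.}~(2001). The closest rigorous result is that of Muratov \emph{et al.}~(2025), who derive Euler's elastica energy from a perimeter with critical Yukawa repulsion, and show that global minimizers of prescribed area approach discs or annuli. As in their work, we use a nonnegative representation of the critical energy that penalizes deviations from tangent half-planes. However, we seek local minimizers of prescribed topology, and we do not pass to a limit energy. The main step is an estimate that is uniform in the number of holes.

\section{The neural field equation}

The activation $u(x,t)$, $x\in\R^2$, obeys
\begin{equation}\label{amari}
\partial_t u(x,t)=-u(x,t)+\int_{\{u(\cdot,t)>0\}}w(x-y)\,dy+h ,
\end{equation}
where $h$ is the resting potential and
\begin{equation}\label{kernel}
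w(x)=Ke^{-k|x|^2}-Me^{-m|x|^2},\qquad K>M>0,\quad k>m>0 .
\end{equation}
A stationary state satisfies $\bar u=w*\one_\Omega+h$, where $\Omega=\{\bar u>0\}$ is its excited region.

Since the firing rate is discontinuous, we admit a wide class of solutions. A \emph{solution} with bounded measurable initial value $u_0$ is a function
\begin{equation}\label{sol}
u(t)=h+e^{-t}(u_0-h)+\int_0^te^{-(t-s)}\,w*f(s)\,ds ,
\end{equation}
where $f$ is measurable, $0\le f\le1$, $f=1$ where $u>0$, and $f=0$ where $u<0$. Solutions always exist. Indeed, if the step is replaced by Lipschitz ramps, the integral terms in (\ref{sol}) are uniformly Lipschitz, and one can pass to a locally uniform limit in $u$ and a weak-$*$ limit in $f$. We do not need uniqueness.

A \emph{region} is determined by finitely many disjoint Jordan curves, at least one. It consists of the points that lie on none of the curves and inside an odd number of them. Two regions have the same \emph{type} if a homeomorphism of the plane maps one onto the other. The type records only how the curves are nested, and each type has a representative bounded by circles. A type is \emph{enclosed} if one curve surrounds all the others. Its \emph{holes} are then the interiors of the outermost among the remaining curves. A hole may contain further curves, and when we count the curves of a hole we include its own boundary. Connected regions of genus $g$ thus have $g$ holes with one curve each.

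We call a stationary state $\bar u$ \emph{stable} if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Every solution with $\|u_0-\bar u\|_\infty\le\delta$ satisfies $\|u(t)-\bar u\|_\infty\le\varepsilon$ for all $t\ge0$, and converges uniformly to a stationary state whose excited region has the same type as that of $\bar u$.

Put $W=\int w=\pi(K/k-M/m)$ and
\begin{equation}\label{param}
\sigma=\frac KM\Bigl(\frac mk\Bigr)^{3/2}-1,\qquad p=-\frac mM\Bigl(h+\frac W2\Bigr).
\end{equation}
The tension of a straight interface is proportional to $\sigma$, and $p$ measures the bias toward the quiescent phase.

\begin{theorem}\label{main}
Fix the ratio $k/m>1$ and an integer $n\ge1$. There is $\sigma_0>0$, depending only on these two numbers, such that the following holds. Let $T$ be an enclosed type with any number of holes and at most $n$ curves per hole. Then there is $c_T>0$ such that for
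\[
0<\sigma<\sigma_0,\qquad 0\le p\le c_T\,\sigma^{5/2},
\]
the field (\ref{amari}), (\ref{kernel}) has a stable stationary state $\bar u$ whose excited region has type $T$. The gradient of $\bar u$ does not vanish on the boundary of this region.
\end{theorem}

The point is that $\sigma_0$ does not depend on the number of holes.

\begin{corollary}\label{cor}
Fix $k>m>0$.
\begin{enumerate}
\item If $\sigma>0$ is sufficiently small and $h=-W/2$, the field has, for every $g\ge0$, a stable state whose excited region is bounded, connected and of genus $g$. For $g\ge2$ this state is not rotationally invariant.
\item The same field has, for every $N\ge1$, a stable state whose excited region is bounded and has exactly $N$ components, one of which surrounds the others.
\item Any finite collection of enclosed types is realized simultaneously by stable states on a nonempty open set of parameters $(K,M,h)$.
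\end{enumerate}
\end{corollary}

For the first two statements take $n=2$, and either leave the holes empty or put one excited island in each. For the third, take $n$ large enough for the given types and require $p>0$.

Rescaling $x$ and $u$, we set $m=M=1$ from now on. Then $k>1$ and
\[
w=(1+\sigma)G_k-G_1,\qquad G_a(x)=a^{3/2}e^{-a|x|^2},\qquad h=-W/2-p .
\]
We always assume $0\le\sigma\le1$ and $p\ge0$. Then $h<0$, and the Fourier transform of the kernel is positive:
\begin{equation}\label{fourier}
\hat w(\xi)=\pi\Bigl[(1+\sigma)\sqrt k\,e^{-|\xi|^2/4k}-e^{-|\xi|^2/4}\Bigr]>0 .
\end{equation}
We fix $r\ge2$, depending only on $k$, such that
\begin{equation}\label{tail}
\tfrac12e^{-|x|^2}\le-w(x)\le e^{-|x|^2}\qquad\text{for }|x|\ge r .
\end{equation}
Open discs are denoted by $B_\rho(x)$, and $B_\rho=B_\rho(0)$. Positive constants $c,C$ may change from line to line and depend only on $k$ unless stated otherwise.

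\section{Stability}

We first give a criterion for a region to carry a stable state. It uses the usual Lyapunov functional of the interface dynamics (see Coombes \emph{et al.}~2012),
\begin{equation}\label{energy}
E(\Omega)=-\frac12\int_\Omega\!\int_\Omega w(x-y)\,dx\,dy-h|\Omega| .
\end{equation}

Call a region $\Omega$ \emph{admissible} if for each $x\in\partial\Omega$ there is a unit vector $\nu=\nu(x)$ with
\[
B_r(x+r\nu)\subset\Omega,\qquad B_r(x-r\nu)\cap\Omega=\emptyset .
\]
A shortest segment between two boundary curves is normal to them, so distinct curves are at least $2r$ apart. In fact, a region is admissible exactly when its curves are at least $2r$ apart and each of them alone bounds an admissible region.

Let $d$ be the signed distance to $\partial\Omega$, positive inside. We use two standard facts about the two-sided ball condition (Federer 1959, Dalphin 2018). First, the boundary is $C^{1,1}$, and $(x,t)\mapsto x+t\nu(x)$ is a bi-Lipschitz map from $\partial\Omega\times[-1,1]$ onto $\{|d|\le1\}$, under which $d=t$. Second, a sequence of admissible regions in a fixed disc has a subsequence that converges to an admissible region, in measure and with $C^1$ convergence of the boundaries. Its members eventually have the type of the limit.

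Let $\Pi_x=\{y:\nu(x)\cdot(y-x)>0\}$. An admissible region is \emph{$\eta$-flat} if
\[
\bigl|(\Omega\,\triangle\,\Pi_x)\cap B_{1/\eta}(x)\bigr|\le\eta\qquad\text{for all }x\in\partial\Omega .
\]
The input generated by a flat region excites a region of the same type (see Appendix~\ref{app:flat}).

\begin{lemma}\label{threshold}
There are $\eta,b,\gamma\in(0,1)$, depending only on $k$, with the following property. Let $\sigma,p\le\eta$, let $\Omega$ be $\eta$-flat, and let $\|U-w*\one_\Omega-h\|_{C^2(\R^2)}\le\eta$. Then
\begin{equation}\label{signs}
\pm U\ge\gamma\ \text{ on }\{\pm d\ge b\},\qquad
\frac{\partial}{\partial t}U(x+t\nu(x))\ge\gamma\ \text{ for }x\in\partial\Omega,\ |t|\le b ,
\end{equation}
and $\{U>0\}$ is an admissible region of the same type as $\Omega$.
\end{lemma}

This value of $\eta$ is kept throughout Sections 3 and 4.

\begin{proposition}\label{criterion}
Let $\sigma,p\le\eta$. Suppose that $\Omega$ minimizes $E$ among the admissible regions of its type and is $\eta$-flat. Then $\bar u=w*\one_\Omega+h$ is a stable stationary state with excited region $\Omega$, and $\nabla\bar u\ne0$ on $\partial\Omega$.
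\end{proposition}

The proof combines three known ideas. Thresholding lowers the energy when the kernel is positive definite (Esedo\u{g}lu and Otto 2015). The field is a gradient flow in a Hilbert space built from the kernel, as Kuehn and T\"olle (2019) showed for Lipschitz firing rates. Finally, local minima of analytic functionals are stable (Simon 1983), and decaying forcing terms can be included in such arguments (Huang and Tak\'a\v{c} 2001).

We use the \L ojasiewicz--Simon inequality in the following form (Feehan and Maridakis 2020). If $J$ is analytic near a critical point $\bar v$ in a Hilbert space, and its Hessian at $\bar v$ is Fredholm of index zero, then there are $C$ and $\theta\in[\frac12,1)$ such that
\begin{equation}\label{LS}
|J(v)-J(\bar v)|^\theta\le C\|\nabla J(v)\|\qquad\text{for $v$ near }\bar v .
\end{equation}

\begin{proof}
In this proof, constants may depend on $\Omega$ and on all parameters. Let $X$ be the Hilbert space of real functions with
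\[
\|v\|^2=(2\pi)^{-2}\int|\hat v|^2/\hat w<\infty .
\]
By (\ref{fourier}) and the Cauchy--Schwarz inequality, each $v\in X$ vanishes at infinity and extends to an entire function on $\mathbb C^2$. Both $\|v\|_{C^2}$ and $\sup_{|\mathrm{Im}\,z|\le1}|v(z)|$ are at most $C\|v\|$. For a finite measure $\phi$ we have $\langle v,w*\phi\rangle=\int v\,d\phi$, and $\|w*\phi\|$ is at most $C$ times the total variation of $\phi$.

\emph{Stationarity.} Since $h<0$, the set $A_v=\{v+h>0\}$ is bounded for every $v\in X$. Define
\[
J(v)=\tfrac12\|v\|^2-\int(v+h)_+\,dx .
\]
For any bounded measurable $A$, expanding the square gives
\begin{equation}\label{square}
J(v)\le\tfrac12\|v\|^2-\int_A(v+h)\,dx=\tfrac12\|v-w*\one_A\|^2+E(A),
\end{equation}
with equality for $A=A_v$. Put $\bar v=w*\one_\Omega$. For $v$ near $\bar v$, Lemma~\ref{threshold} shows that $A_v$ is admissible and has the type of $\Omega$. Hence
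\begin{equation}\label{chain}
J(v)\ge J(v)-\tfrac12\|v-w*\one_{A_v}\|^2=E(A_v)\ge E(\Omega)\ge J(\bar v).
\end{equation}
So $\bar v$ is a local minimum of $J$. Taking $v=\bar v$ in (\ref{chain}) gives $w*\one_\Omega=w*\one_{A_{\bar v}}$. By (\ref{fourier}) the two regions agree almost everywhere, and being admissible they coincide. Thus $\bar u$ is stationary. Its gradient does not vanish on $\partial\Omega$ by (\ref{signs}), so $\partial\Omega$ is smooth.

\emph{Analyticity.} For $x\in\partial\Omega$, the entire function $t\mapsto\bar u(x+t\nu(x))$ vanishes at $0$ with derivative at least $\gamma$, and it is bounded on $|t|\le1$ uniformly in $x$. So there is $t_0\in(0,b)$ such that its modulus is at least $\gamma|t|/2$ for complex $|t|\le t_0$. Let $v$ be close to $\bar v$ in the complexification of $X$. By Rouch\'e's theorem, $(v+h)(x+t\nu(x))$ has exactly one zero $t=\varphi_v(x)$ in $|t|<t_0$. This zero is holomorphic in $v$, continuous in $x$, and real for real $v$. For real $v$, (\ref{signs}) gives
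\[
\int(v+h)_+=\int_\Omega(v+h)-\int_{\partial\Omega}\int_0^{\varphi_v(x)}(v+h)(x+t\nu(x))\,(1-t\kappa(x))\,dt\,ds(x),
\]
where $\kappa$ is the curvature and $ds$ is arc length. The right-hand side is bounded and holomorphic in a complex ball around $\bar v$. Therefore $J$ is analytic near $\bar v$, with
\begin{equation}\label{hessian}
\nabla J(v)=v-w*\one_{A_v},\qquad
\nabla^2J(\bar v)\,\xi=\xi-\int_{\partial\Omega}w(\cdot-y)\frac{\xi(y)}{|\nabla\bar u(y)|}\,ds(y).
\end{equation}
The restriction map $X\to C(\partial\Omega)$ is compact by the Arzel\`a--Ascoli theorem. The Hessian is thus the identity minus a compact operator, and (\ref{LS}) holds.

\emph{Dynamics.} Fix a closed ball $\mathcal B\subset X$ around $\bar v$ on which Lemma~\ref{threshold} and (\ref{LS}), (\ref{chain}), (\ref{hessian}) apply. Let $u$ be a solution with $\|u_0-\bar u\|_\infty\le\delta$, where $0<\delta\le\gamma/2$. By (\ref{sol}),
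\[
u(t)=h+v(t)+e^{-t}(u_0-\bar u),\qquad v(t)=e^{-t}\bar v+\int_0^te^{-(t-s)}w*f(s)\,ds .
\]
As long as $v(t)\in\mathcal B$, we have $u\le-\gamma/2$ on $\{d\le-b\}$. Since $u$ is continuous in time in the uniform norm, it remains negative there a little longer. During this time $f$ is supported in a fixed bounded set, and $v$ is a Lipschitz curve in $X$. It therefore suffices to estimate $v$ while it stays in $\mathcal B$.

For almost all such times,
\[
\dot v=-\nabla J(v)+\zeta,\qquad \zeta=w*(f-\one_{A_v}).
\]
The functions $f$ and $\one_{A_v}$ differ only where $|v+h|\le\delta e^{-t}$. By (\ref{signs}) this set has area at most $C\delta e^{-t}$. Hence $\|\zeta\|\le\beta(t):=C_1\delta e^{-t}$ for some $C_1$, and we may assume $\beta\le1$. The positive function $V=J(v)-J(\bar v)+\beta^2$ satisfies
\[
\dot V\le-\|\nabla J\|^2+\beta\|\nabla J\|-2\beta^2\le-\tfrac14\bigl(\|\nabla J\|+\beta\bigr)^2 .
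\]
By (\ref{LS}) and $2\theta\ge1$, we also have $V^\theta\le C(\|\nabla J\|+\beta)$. Therefore
\[
-\frac{d}{dt}V^{1-\theta}\ge c\bigl(\|\nabla J\|+\beta\bigr)\ge c\,\|\dot v\| .
\]
The length of the curve $v$ is thus at most $CV(0)^{1-\theta}\le C\delta^{2(1-\theta)}$. For small $\delta$ the curve never reaches the boundary of $\mathcal B$, and it converges to some $v_\infty\in\mathcal B$. Moreover,
\[
\|u(t)-\bar u\|_\infty\le\delta+C\delta^{2(1-\theta)}\qquad\text{for all }t\ge0 .
\]
Since $\|\nabla J(v(t))\|$ is integrable, $\nabla J(v_\infty)=0$. So $u(t)$ converges uniformly to the stationary state $v_\infty+h$, whose excited region has the type of $\Omega$ by Lemma~\ref{threshold}.
\end{proof}

The operator $-\nabla^2J(\bar v)$ in (\ref{hessian}) is the linearization studied by Doubrovinski and Herrmann (2007). A continuous eigenfunction with eigenvalue different from $-1$ lies in the complexification of $X$. Since $\bar v$ is a local minimum, all eigenvalues are real and nonpositive.

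\section{Minimization at fixed topology}

It remains to show that minimizers exist and are flat. Write
\[
P_a(\Omega)=\frac12\int_\Omega\!\int_{\Omega^c}G_a(x-y)\,dx\,dy,\qquad Q=P_k-P_1 .
\]
Then $E(\Omega)=F(\Omega)+p|\Omega|$, where
\[
F(\Omega)=\frac12\int_\Omega\!\int_{\Omega^c}w(x-y)\,dx\,dy=Q(\Omega)+\sigma P_k(\Omega).
\]
The next lemma says that $Q$ acts as a bending energy (see Appendix~\ref{app:triples}).

\begin{lemma}\label{bending}
We have $Q(\Omega)\ge0$ for every bounded measurable $\Omega$. There is $\delta_0>0$, depending only on $k$, such that every admissible region with $Q(\Omega)\le\delta_0$ is $\eta$-flat.
\end{lemma}

For a fixed type this would suffice, because the minimal energy tends to zero with $\sigma$ and $p$. For a fixed field, however, the total energy is not small when there are many holes. We shall instead bound the contribution of each hole and of the rim separately. To do so we take one hole out, place a fresh copy beside the pattern, and wrap a convex rim around the result. The cost of the new rim is independent of the size of the pattern (see Appendix~\ref{app:convex}).

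\begin{lemma}\label{wrap}
(a) For all $\rho>0$ we have $F(B_\rho)\le C(\sigma\rho+1/\rho)$.

(b) Let $\sigma>0$ be sufficiently small, depending only on $k$, and put $R=\sigma^{-1/2}$. Let $D$ be an admissible region bounded by one curve, and let $Z$ be convex with $D\subset Z\subset\conv D+\overline{B}_{3R}$. Then
\[
F(Z+B_R)\le F(D)-\tfrac12Q(D)+C\sqrt\sigma .
\]
\end{lemma}

We also need to split the energy. Let $\Omega$ be admissible and enclosed, with $g$ holes. Let $D$ be the interior of its outer curve and $H_0=\R^2\setminus\overline D$. For $1\le j\le g$, let $H_j$ be the part of the $j$th hole outside $\overline\Omega$. Each such $H_j$ is an enclosed admissible region, bounded by the curves of that hole. Up to a null set, $\Omega^c$ is the disjoint union of $H_0,\dots,H_g$. Since $F$ is unchanged by taking complements,
\begin{equation}\label{split}
F(\Omega)=F(D)+\sum_{j=1}^gF(H_j)+\sum_{0\le i<j\le g}I_{ij},\qquad I_{ij}=-\int_{H_i}\!\int_{H_j}w(x-y)\,dx\,dy .
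\end{equation}
The distance $\Delta_{ij}$ between $H_i$ and $H_j$ is at least $2r$, so (\ref{tail}) applies to the whole integral. Keeping only two inscribed discs of radius $r$ at a pair of closest points, we find
\begin{equation}\label{repel}
I_{ij}\ge c\,e^{-(\Delta_{ij}+4r)^2}>0 .
\end{equation}
In the other direction, for $j\ge1$ and $\Delta\ge r$, the total interaction of $H_j$ with sets at distance at least $\Delta$ is at most $\pi|H_j|e^{-\Delta^2}$.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $R=\sigma^{-1/2}$. Constants $c_n,C_n$ depend only on $k$ and $n$, and so do all smallness conditions on $\sigma$.

\emph{Step 1: existence of minimizers.} Admissible regions of type $T$ exist, as one sees by dilating a representative bounded by circles. Let $\Omega$ be any of them. Its outer curve contains more than $\diam\Omega/(4r)$ points at mutual distances at least $4r$. The pair of tangent discs at each of these points contributes a fixed amount to $P_k$. Since $Q\ge0$,
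\begin{equation}\label{diam}
E(\Omega)\ge F(\Omega)\ge c\,\sigma\diam\Omega .
\end{equation}
After translations, a minimizing sequence therefore stays in a fixed disc. By compactness and the continuity of $E$, there is a minimizer $\Omega_p$ among the admissible regions of type $T$, for each $p\ge0$.

Comparison with one fixed region bounds $F(\Omega_0)$ independently of $\sigma\le1$. By (\ref{diam}), $|\Omega_0|\le C_T\sigma^{-2}$, with $C_T$ depending only on $k$ and $T$. Set $c_T=\min(\eta,1/C_T)$ and let $0\le p\le c_T\sigma^{5/2}$. Then $p\le\eta$, and $\Omega=\Omega_p$ satisfies
\begin{equation}\label{almost}
F(\Omega)\le F(\Omega_0)+p|\Omega_0|\le F(\Omega')+\sqrt\sigma
\end{equation}
for every admissible $\Omega'$ of type $T$.

\emph{Step 2: model holes.} There are finitely many enclosed types with at most $n$ curves. For each of them fix a representative $A\subset B_1$ bounded by circles. For small $\sigma$ the dilated region $RA$ is admissible. Applying (\ref{split}) repeatedly expresses $F(RA)$ as a sum of energies of discs with radii comparable to $R$, plus interactions at distances at least $c_nR$. By Lemma~\ref{wrap}(a),
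\begin{equation}\label{model}
F(RA)\le C_n\bigl(\sigma R+R^{-1}+R^2e^{-c_nR^2}\bigr)\le C_n\sqrt\sigma .
\end{equation}

\emph{Step 3: moving a hole.} Suppose $g\ge1$, and fix $j\in\{1,\dots,g\}$. Choose a disc $B$ of radius $R$ at distance $R$ from $\conv D$. Let $H'\subset B$ be a translate of the model $RA$ that has the type of $H_j$. Put
\[
D'=\conv(D\cup B)+B_R,\qquad
\Omega'=D'\setminus\Bigl(\overline{H'}\cup\bigcup_{i\ne0,j}\overline{H_i}\Bigr).
\]
For $R\ge2r$ the region $\Omega'$ is admissible and has type $T$.

Compare (\ref{split}) for $\Omega$ and $\Omega'$. The retained holes keep their energies and their mutual interactions. Their interactions with the exterior do not increase, because the exterior has shrunk and $-w>0$ at these distances. The new set $H'$ is at distance at least $R$ from all other quiescent parts, so its interactions total at most $\pi^2R^2e^{-R^2}$. With (\ref{model}) and Lemma~\ref{wrap}(b) we obtain
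\[
F(\Omega')\le F(\Omega)-\tfrac12Q(D)-F(H_j)-\sum_{i\ne j}I_{ij}+C_n\sqrt\sigma ,
\]
where the sum includes $i=0$. Together with (\ref{almost}) and $F\ge Q$, this gives
\begin{equation}\label{uniform}
\tfrac12Q(D)+Q(H_j)+\sum_{i\ne j}I_{ij}\le C_n\sqrt\sigma\qquad(j=1,\dots,g).
\end{equation}
All terms on the left are nonnegative, and $C_n$ does not depend on $g$. If $g=0$, the competitor $\conv D+B_R$ gives the same bound for $Q(D)$.

\emph{Step 4: flatness.} Choose $\sigma_0\le\eta$ so small that the preceding steps apply and that (\ref{uniform}) has two consequences. First, $Q(D)$ and all $Q(H_j)$ are at most $\delta_0$, so these regions are $\eta$-flat by Lemma~\ref{bending}. Second, by (\ref{repel}), all distances $\Delta_{ij}$ exceed $1/\eta$.

Within distance $1/\eta$ of any of its boundary points, $\Omega$ then agrees up to a null set with $D$ or with the complement of a single $H_j$. Hence $\Omega$ is $\eta$-flat, and Proposition~\ref{criterion} completes the proof.
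\end{proof}

\section{The range of stable patterns}

A homogeneous, isotropic field with one excitatory and one inhibitory scale can thus hold infinitely many topologically distinct localized patterns. It needs no input, learned anisotropy or oscillating kernel to do so. This is consistent with the simulations of Doubrovinski and Herrmann (2007), whose kernels all have $\sigma<0$.

It is also consistent with the repulsion between separate bumps. If a type has two or more outermost curves, moving one of them far away together with its contents lowers $E$, by (\ref{tail}). So for $\sigma\in(0,1]$ and $p\ge0$, the enclosed types are exactly those whose admissible class contains a minimizer. This does not exclude stable states of other types that fail to minimize the energy in their class.

We have not computed $\sigma_0$. Coexistence of \emph{all} genera is proved only for $h=-W/2$, since the permitted deviation from this value depends on the genus. Stability cannot be asymptotic, because of translations and rotations, and we have not excluded further neutral directions. Finally, the theorem does not decide whether a stable, connected pattern without holes must be a disc.

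\appendix
\section{Appendix}

\subsection{Nearly flat regions}\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{threshold}]
For $\sigma=p=0$, the half-plane $\{\nu\cdot z>0\}$ generates the activation $q(\nu\cdot z)$, where
\[
q(t)=\frac\pi2\Bigl(\sqrt k\,\erf(\sqrt k\,t)-\erf t\Bigr).
\]
This function is odd, $q'(0)=\sqrt\pi\,(k-1)>0$, and $q(t)\ge\frac\pi2(\sqrt k-1)\erf t$ for $t\ge0$. Choose $b\in(0,1)$ with $q'>0$ on $[-b,b]$. Then choose $\gamma\in(0,1)$ with $q'\ge3\gamma$ on $[-b,b]$ and $q\ge3\gamma$ on $[b,\infty)$. Finally fix $L\ge6r$ with $\int_{|z|>L}|w|\le\gamma$ for all $\sigma\in[0,1]$.

Below, $o(1)$ refers to $\eta\to0$ and is uniform in $\Omega$, $U$ and $x\in\partial\Omega$. Flatness and the decay of $w$ and its derivatives give
\begin{equation}\label{profile}
\bigl\|U(x+z)-q(\nu(x)\cdot z)\bigr\|_{C^2(|z|\le L)}=o(1).
\end{equation}
On $\{\pm d\ge L\}$ we have $|U\mp q(\infty)|\le\gamma+o(1)$. Every other point has the form $x+t\nu(x)$, where $x$ is a nearest boundary point and $t=d\in(-L,L)$. This proves (\ref{signs}) for small $\eta$.

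By (\ref{signs}), each normal segment $\{x+t\nu(x):|t|\le b\}$ contains exactly one zero of $U$. It lies in the interior of the segment and depends continuously on $x$. Reparametrize each segment piecewise linearly, fixing its ends and sending $x$ to this zero. This gives a homeomorphism of the plane that maps $\Omega$ onto $\{U>0\}$.

Let $y$ be the zero on the segment through $x$. Consider the square with centre $x$, half-side $4r$ and one axis along $\nu(x)$. By (\ref{profile}) and the implicit function theorem, the zero set of $U$ in this square is a graph over the tangent line with $C^2$ norm $o(1)$. The function $U$ is positive on one side of it and negative on the other. For small $\eta$, the two discs of radius $r$ tangent to the graph at $y$ lie in the square and on opposite sides of the graph. Hence $\{U>0\}$ is admissible.
\end{proof}

\subsection{Alternating triples}\label{app:triples}

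We reduce the energies to one dimension by slicing, a standard device for competing interactions (see Goldman and Runa 2019). Parametrize lines $\ell$ by their direction in $[0,\pi)$ and their signed offset, and let $d\ell$ be Lebesgue measure in these coordinates. For bounded measurable $S\subset\R$, put
\[
f_S(t)=|S\,\triangle\,(S+t)|,\qquad P_a^1(S)=\frac12\int_0^\infty f_S(t)\,t\,G_a(t)\,dt ,
\]
where $G_a(t)=a^{3/2}e^{-at^2}$. Writing $y-x$ in polar coordinates gives
\begin{equation}\label{slice}
P_a(\Omega)=\int P_a^1(\Omega\cap\ell)\,d\ell .
\end{equation}
The same formula holds for $Q$ and $F$, with $Q^1=P_k^1-P_1^1$ and $F^1=Q^1+\sigma P_k^1$.

Call three collinear points \emph{alternating} for a set if the set contains only the middle point, or only the two outer points. For $s,t>0$, let $N_S(s,t)$ be the measure of the set of $y$ for which $(y-s,y,y+t)$ alternates for $S$. Checking the possible values of $\one_S$ at the three points gives
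\begin{equation}\label{triangle}
f_S(s)+f_S(t)-f_S(s+t)=2N_S(s,t).
\end{equation}
The resulting subadditivity was used by Esedo\u{g}lu and Otto (2015) to compare kernels whose widths have an integer ratio. To treat all ratios, introduce
\[
\mu_a(s,t)=\frac{8a^2}{\sqrt{3\pi}}\,st(s+t)\,e^{-a\omega(s,t)},\qquad\omega(s,t)=\tfrac43(s^2+st+t^2).
\]
Since $\omega=\frac43(s+t/2)^2+t^2$, a Gaussian integration gives
\[
\int_{\R}\mu_a(s,t)\,ds=\Bigl(\frac3{2a}-t^2\Bigr)t\,G_a(t)=t\,\partial_aG_a(t).
\]
For $t>0$, split this integral at $s=-t$ and $s=0$. The identities $\mu_a(-t-s,t)=\mu_a(s,t)$ and $\mu_a(-s,t)=-\mu_a(s,t-s)$ yield
\[
t\,\partial_aG_a(t)=2\int_0^\infty\mu_a(s,t)\,ds-\int_0^t\mu_a(s,t-s)\,ds .
\]
Multiply by $f_S(t)/2$ and integrate. By the symmetry of $\mu_a$ and (\ref{triangle}),
\begin{equation}\label{derivative}
\partial_aP_a^1(S)=\int_0^\infty\!\!\int_0^\infty\mu_a(s,t)\,N_S(s,t)\,ds\,dt .
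\end{equation}
With the positive weight $\mu=\int_1^k\mu_a\,da$ we arrive at
\begin{equation}\label{triples}
Q^1(S)=\int_0^\infty\!\!\int_0^\infty\mu(s,t)\,N_S(s,t)\,ds\,dt .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{bending}]
Equations (\ref{slice}) and (\ref{triples}) show that $Q\ge0$. Now let $\Omega$ be admissible and $x\in\partial\Omega$. Choose coordinates with $x=0$ and $\nu(x)=(0,1)$. Let $B^+\subset\Omega$ and $B^-\subset\Omega^c$ be the two tangent discs. Define
\[
\Phi(z)=\frac12\int_{|e|=1}\int_0^\infty\!\!\int_0^\infty\mu(s,t)\,\one_{B^+}(z-te)\,\one_{B^-}\bigl(z-(s+t)e\bigr)\,ds\,dt\,de .
\]
This function depends only on $k$. If $z\notin\Omega$, every triple counted by $\Phi(z)$ alternates. Hence $Q(\Omega)\ge\int_{\Omega^c}\Phi$.

If $z_2>0$, the ray from $z$ through the origin passes through $B^+$ just before the origin and through $B^-$ just after it. The discs are open, so $\Phi(z)>0$. By Fatou's lemma $\Phi$ is lower semicontinuous. It therefore has a positive lower bound $c(\tau)$ on $\{|z|\le1/\eta,\ z_2\ge\tau\}$, for every $\tau>0$. The same argument applies with $\Omega$ and its complement exchanged. Thus
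\[
\bigl|(\Omega\,\triangle\,\Pi_x)\cap B_{1/\eta}(x)\bigr|\le\frac{4\tau}\eta+\frac{2Q(\Omega)}{c(\tau)} .
\]
Take $\tau=\eta^2/8$ and $\delta_0=\eta\,c(\tau)/4$.
\end{proof}

\subsection{Convex regions}\label{app:convex}

Put $c_0=\int_0^\infty t^2G_a(t)\,dt=\sqrt\pi/4$. For an interval $Y$ of length $l$ we have $f_Y(t)=2\min(t,l)$, and hence $P_a^1(Y)=c_0\erf(\sqrt a\,l)$. Since $1-\erf l\le e^{-l^2}$,
\begin{equation}\label{interval}
F^1(Y)\le c_0\bigl(\sigma+e^{-l^2}\bigr).
\end{equation}
We first compare such an interval with a general subset of the line.

\begin{lemma}\label{line}
Let $\sigma>0$ be sufficiently small, depending only on $k$, and let $R=\sigma^{-1/2}$. Let $S\subset\R$ be bounded and measurable, and suppose that it contains an interval of length one. If $Y$ is a bounded interval containing $S+(-R,R)$, then
\[
F^1(Y)\le F^1(S)-\tfrac12Q^1(S).
\]
\end{lemma}

\begin{proof}
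We may assume $(0,1)\subset S$. Let $\alpha=\inf S$ and $L=\diam S\ge1$. We prove the two estimates
\begin{equation}\label{two}
Q^1(S)\ge c\,e^{-(L+5)^2},\qquad P_k^1(S)\ge c_0-C\,Q^1(S).
\end{equation}

For the first, let $I$ be the unit interval centred at $\alpha+L/2$. If $|I\cap S|\ge\frac12$, then $(y-s,y,y+t)$ alternates for all $y\in I\cap S$ and $s,t\in[L/2+1,L/2+2]$.

Otherwise $|I\setminus S|\ge\frac12$. Up to endpoints, $I\setminus S$ lies on one side of $(0,1)$, and by reflection we may assume that this is the right side. Then $(x,y,z)$ alternates for all $x\in[\alpha-2,\alpha-1]$, $y\in(0,\frac12)$ and $z\in I\setminus S$. Here $s=y-x$ and $t=z-y$ satisfy $s+t\le(L+5)/2$.

In both cases we have a set of alternating triples of measure at least $\frac14$ on which $s,t\ge\frac12$ and $\omega(s,t)\le(L+4)^2$. On this set
\[
\mu\ge c\int_1^ke^{-a\omega}\,da\ge\frac{c\,e^{-\omega}}{1+\omega}\ge c\,e^{-(L+5)^2}.
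\]
The first estimate now follows from (\ref{triples}).

For the second, write
\[
f_S(t)=\int_0^t\sum_{i\in\mathbb Z}\bigl|\one_S(x+it)-\one_S(x+(i+1)t)\bigr|\,dx .
\]
If the progression $x+t\mathbb Z$ meets $S$, the sum is at least $2$. If it misses $S$, it has consecutive terms outside $S$ on the two sides of $(0,1)$. Let $\Sigma$ be the set of pairs $(x,z)$ with $x\le0$, $z\ge1$ and $x,z\notin S$. Then
\[
c_0-P_{2k}^1(S)=\frac12\int_0^\infty\bigl(2t-f_S(t)\bigr)\,t\,G_{2k}(t)\,dt\le\iint_\Sigma(z-x)\,G_{2k}(z-x)\,dx\,dz .
\]
For $(x,z)\in\Sigma$ and $y\in(\frac13,\frac23)$, the triple $(x,y,z)$ alternates, with gaps $s,t\ge\frac13$. Since $k\,\omega(s,t)\le2k(s+t)^2$, we have $(s+t)G_{2k}(s+t)\le C\mu(s,t)$ for such gaps. Averaging over $y$ gives
\[
c_0-P_{2k}^1(S)\le C\,Q^1(S).
\]
Also $\mu_a\le4k^2\mu_{a'}$ on the positive quadrant whenever $1\le a'\le k\le a\le2k$. So (\ref{derivative}) gives $P_{2k}^1(S)-P_k^1(S)\le C\,Q^1(S)$. This proves (\ref{two}).

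For small $\sigma$, the second estimate gives
\[
F^1(S)\ge c_0\sigma+(1-C\sigma)Q^1(S)\ge c_0\sigma+\tfrac34Q^1(S).
\]
Since $R$ is then large, the first estimate and (\ref{interval}) give
\[
F^1(Y)\le c_0\sigma+c_0\,e^{-(L+5)^2}e^{-(2R-5)^2}\le c_0\sigma+\tfrac14Q^1(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{wrap}]
(a) A line at depth $\tau\in(0,\rho]$ below a tangent of $B_\rho$ cuts a chord of length $l$ with $l^2=4\tau(2\rho-\tau)\ge4\rho\tau$. By (\ref{slice}) and (\ref{interval}),
\[
F(B_\rho)\le2\pi c_0\int_0^\rho\bigl(\sigma+e^{-4\rho\tau}\bigr)\,d\tau\le C(\sigma\rho+1/\rho).
\]

(b) Put $D'=Z+B_R$, and let $D_1=\{d\ge1\}$, where $d$ is the signed distance for $D$. Pushing the points with $0<d<1$ along normals to the level $d=1$ retracts $D$ onto $D_1$. Hence $D_1$ is compact and connected, and $D\subset D_1+\overline{B}_1$.

If a line $\ell$ meets $D_1$, Lemma~\ref{line} applies to $S=D\cap\ell$ and $Y=D'\cap\ell$. On every other line we have $F^1(D\cap\ell)-\frac12Q^1(D\cap\ell)\ge0$. It therefore suffices to show that the integral of $F^1(D'\cap\ell)$ over the lines that meet $D'$ but miss $D_1$ is at most $C\sqrt\sigma$.

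Fix a direction. Since $D_1$ is connected, the offsets of the lines that meet it form an interval. Since $D'\subset\conv D_1+\overline{B}_{4R+1}$, the offsets of the lines in question have total measure at most $2(4R+1)\le10R$.

Let $\tau$ be the distance from such a line to the nearer of the two parallel supporting lines of $D'$, and let $l$ be the length of its chord in $D'$. If $\tau\le R$, the line cuts a disc of radius $R$ inscribed in $D'$ at a point of support, so $l^2\ge4R\tau$. If $\tau>R$, the line meets $Z$, so $l\ge2R$. By (\ref{interval}), the integral over offsets and directions is at most
\[
\pi c_0\Bigl(10R\sigma+2\int_0^Re^{-4R\tau}\,d\tau+10R\,e^{-4R^2}\Bigr)\le C\sqrt\sigma .\qedhere
\]
\end{proof}

\section*{References}
\begingroup
\small\raggedright\parindent=-0.5cm\leftskip=0.5cm\parskip=2pt
\noindent\hspace*{-0.5cm}S. Amari (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biological Cybernetics} \textbf{27}, 77--87.

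M. Camperi, X.-J. Wang (1998) A model of visuospatial working memory in prefrontal cortex: Recurrent network and cellular bistability. \emph{J. Comput. Neurosci.} \textbf{5}, 383--405.

S. Coombes, H. Schmidt, I. Bojak (2012) Interface dynamics in planar neural field models. \emph{J. Math. Neurosci.} \textbf{2}, 9.

J. Dalphin (2018) Uniform ball property and existence of optimal shapes for a wide class of geometric functionals. \emph{Interfaces Free Bound.} \textbf{20}, 211--260.

K. Doubrovinski, J. M. Herrmann (2007) Stability of localized patterns in neural fields. arXiv:0706.0886.

S. Esedo\u{g}lu, F. Otto (2015) Threshold dynamics for networks with arbitrary surface tensions. \emph{Comm. Pure Appl. Math.} \textbf{68}, 808--864.

G. Faye, J. Rankin, D. J. B. Lloyd (2013) Localized radial bumps of a neural field equation on the Euclidean plane and the Poincar\'e disc. \emph{Nonlinearity} \textbf{26}, 437--478.

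H. Federer (1959) Curvature measures. \emph{Trans. Amer. Math. Soc.} \textbf{93}, 418--491.

P. M. N. Feehan, M. Maridakis (2020) \L ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. \emph{J. Reine Angew. Math.} \textbf{765}, 35--67.

M. Goldman, E. Runa (2019) On the optimality of stripes in a variational model with non-local interactions. \emph{Calc. Var. Partial Differential Equations} \textbf{58}, 103.

D. Gomila, P. Colet, G.-L. Oppo, M. San Miguel (2001) Stable droplets and growth laws close to the modulational instability of a domain wall. \emph{Phys. Rev. Lett.} \textbf{87}, 194101.

S.-Z. Huang, P. Tak\'a\v{c} (2001) Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Anal.} \textbf{46}, 675--698.

C. Kuehn, J. M. T\"olle (2019) A gradient flow formulation for the stochastic Amari neural field model. \emph{J. Math. Biol.} \textbf{79}, 1227--1252.

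C. R. Laing, W. C. Troy (2003) PDE methods for nonlocal models. \emph{SIAM J. Appl. Dyn. Syst.} \textbf{2}, 487--516.

C. B. Muratov, M. Novaga, T. M. Simon (2025) Euler's elastica functional as a large mass limit of a two-dimensional non-local isoperimetric problem. arXiv:2508.18894.

M. R. Owen, C. R. Laing, S. Coombes (2007) Bumps and rings in a two-dimensional neural field: splitting and rotational instabilities. \emph{New J. Phys.} \textbf{9}, 378.

J. Rankin, D. Avitabile, J. Baladron, G. Faye, D. J. B. Lloyd (2014) Continuation of localized coherent structures in nonlocal neural field equations. \emph{SIAM J. Sci. Comput.} \textbf{36}, B70--B93.

L. Simon (1983) Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} \textbf{118}, 525--571.

J. G. Taylor (1999) Neural `bubble' dynamics in two dimensions: foundations. \emph{Biological Cybernetics} \textbf{80}, 393--409.

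H. Werner, T. Richter (2001) Circular stationary solutions in two-dimensional neural fields. \emph{Biological Cybernetics} \textbf{85}, 211--217.
\par
\endgroup

\end{document}
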